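# The Incentive Cost of Low Frustration in Markets with Buying Rights

Claude

*Autonomous unpublished manuscript*

## Abstract

Tradable buying rights are meant to combine the security of a ration with the flexibility of a market. For a single good, Sychrovský, Černý and Loebl bound by one half a buyer's long-run *frustration*, the relative shortfall from her entitlement. We show that with several goods and private preferences, lower frustration forces greater manipulability, and we determine the trade-off. We assume that supply, entitlements and incomes are public, and that utilities are concave and homogeneous with elasticity of substitution at least $\sigma$. For every fixed $\sigma\in(0,1)$, the best worst-case incentive ratio of a Pareto efficient mechanism with frustration at most $\varepsilon\le 1/2$ is $\Theta(\varepsilon^{1-1/\sigma})$. The lower bound covers all such mechanisms. The upper bound is independent of the numbers of buyers and goods. It is attained by a market with buying rights in which proceeds are spent in the same round and gains from trade are, in effect, taxed at rate $1-\sigma$. This market has unique equilibrium prices for every $\sigma>0$. Its guarantee extends to coalitions, with gains measured in money, and to a stationary repeated market in which buyers can save income and store goods. For linear and Cobb–Douglas utilities the ratio falls to $O(\log(1/\varepsilon))$. For coalitions this order is optimal already with linear utilities.

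## 1 Introduction

An authority that rations scarce supplies can often establish how much each recipient deserves. It rarely knows what each recipient would give up of one supply to get more of another. A fixed ration is then safe but wasteful. A free market uses this private knowledge, but it may leave a poor buyer with almost nothing.

Sychrovský, Černý and Loebl [2025] study a compromise in which each purchase must be covered by tradable *buying rights*. They measure its fairness by *frustration*, the fraction of her entitlement that a buyer fails to obtain. For one good and their Greedy strategies, they find that long-run frustration is half of its free-market value. They leave open whether other designs can lower it further, and how buyers can be encouraged to report their needs truthfully.

We study these two questions together. With one good in shortage, no trade can improve on the ration for everyone. Mutually beneficial trade begins when there are several goods, and the mechanism must then rely on what buyers say about their preferences. A strong guarantee now gives a buyer leverage: she can pretend to need her own ration and demand a high price for releasing it. We ask how much leverage is unavoidable.

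We measure it by the *incentive ratio*, the largest factor by which a buyer can raise her utility through a false report. Supply, entitlements and incomes are public. Utilities are concave and homogeneous, with elasticity of substitution at least a known $\sigma\in(0,1)$. Among all Pareto efficient mechanisms with frustration at most $\varepsilon\in(0,1)$, the best worst-case incentive ratio $\rho^*$ satisfies

$$
\sigma(1-\sigma)^{\gamma}\,\varepsilon^{-\gamma}\;\le\;\rho^*(\sigma,\varepsilon)\;\le\;\frac{\varepsilon^{-\gamma}-\varepsilon}{(1-\sigma)(1-\varepsilon)},
\qquad \gamma=\frac{1-\sigma}{\sigma}.
$$

The upper bound comes from a market with buying rights and one new ingredient. Each buyer receives an *allowance*, equal to a fixed fraction of the cost of the cheapest bundle she likes as much as her entitlement. A flat levy on incomes pays for the allowances, and the sellers together still receive all of the buyers' money.

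Hurwicz [1972] showed that no exchange mechanism is efficient, individually rational and strategyproof, and Serizawa [2002] extended this to any number of traders. Zero frustration is individual rationality, so our result is a quantitative form of that impossibility. Roberts and Postlewaite [1976] showed that gains from manipulation vanish as an economy grows, under regularity conditions. Our bounds hold at every size.

The incentive ratio is due to Chen, Deng and Zhang [2011]. In Fisher markets, where budgets are fixed, it is at most 2 for linear, Leontief and weak gross substitutes utilities [Chen et al. 2022]. Huang, Tao, Yang and Zhou [2025] extend the factor 2 to coalitions with additive utilities and equal budgets. We follow these works in valuing a manipulated bundle at the truthful prices. Much less is known when income depends on prices, as income from rights does. Polak [2016] showed that the Walrasian mechanism has an unbounded ratio. For Cobb–Douglas utilities, under positivity assumptions, he bounded it by the number of goods.

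Our budget rule combines two known ones. Echenique, Miralles and Zhang [2021] mix a fixed income with the value of an endowment to obtain approximate individual rationality. Vazirani [2012] computes Nash bargaining solutions through markets whose budgets include the cost of the disagreement utility. What is new here is that combining them in the proportion $\sigma:(1-\sigma)$ controls income effects for every $\sigma>0$. For comparison, Arrow–Debreu equilibria with constant elasticity of substitution (CES) have a convex formulation when $\sigma\ge1/2$ [Codenotti et al. 2005]. When $\sigma<1/2$, they can be multiple and are PPAD-hard to approximate [Chen, Paparas and Yannakakis 2017].

### 1.1 Organization and contributions

Section 2 defines the model, frustration and the incentive measures. Section 3 introduces the market with allowances. Theorem 1 shows that it has unique equilibrium prices, is efficient, and keeps frustration at most $\varepsilon$. Theorem 2 bounds the gain of any coalition over any horizon with constant data, as well as the harm it can do to others. Proposition 1 shows how to find the prices. Section 4 proves that no efficient mechanism does substantially better: Theorem 3 treats single buyers for $\sigma<1$, and Theorem 4 treats coalitions with linear utilities. Proposition 2 shows that, for linear utilities, the ratio would be exponentially larger without the allowance.

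## 2 Problem Statement

We keep the terms Good, Right, Money and Market of Sychrovský et al. [2025]. There is a finite set $B$ of buyers and a finite set $J$ of divisible Goods. In each single-round Market, non-strategic sellers offer one unit of every Good.

The authority divides the Right to each Good by a rule of its choice, such as the proportional or the contested garment rule. This gives buyer $b$ an *entitlement* $R_b\in\mathbb R_+^J$, with $\sum_b R_b=\mathbf 1$. She also receives Money $m_b>0$, with $\sum_b m_b=1$. Money is useful only for buying Goods. Entitlements and incomes are public, and utilities are private.

An *allocation* is a family of bundles $x_b\ge0$ with $\sum_b x_b\le\mathbf 1$. For $C\subseteq B$, the subscript $C$ denotes a sum over $C$, as in $x_C=\sum_{b\in C}x_b$.

### 2.1 Utilities and substitution

A utility $u_b:\mathbb R_+^J\to\mathbb R_+$ is continuous, concave, homogeneous of degree one and not identically zero. It depends only on a set $J_b$ of *wanted* Goods. Wherever it is positive, it is strictly increasing in each of them.

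The cost of one unit of utility at prices $p\ge0$ is $e_b(p)=\inf\{p\cdot y: u_b(y)\ge1\}$. Thus

$$
p\cdot y\ge e_b(p)\,u_b(y)\qquad\text{for all } y\ge0. \tag{1}
$$

If $p$ is positive on $J_b$, then $e_b(p)>0$. An optimal bundle for a budget $w>0$ then costs $w$ and has utility $w/e_b(p)$. We call such a bundle *demanded* at $p$.

**Definition 1.** Let $\sigma\in(0,1)$. The utility $u_b$ has *elasticity of substitution at least $\sigma$*, written $u_b\in\mathcal U_\sigma$, if

$$
\sum_{j\in J} p_j^{\sigma}(p'_j)^{1-\sigma}\,y_j\;\ge\;\left(\frac{e_b(p')}{e_b(p)}\right)^{1-\sigma}p\cdot y \tag{2}
$$

for all $p,p'\ge0$ that are positive on $J_b$ and every $y$ demanded at $p$. We set $\mathcal U_1=\bigcap_{\sigma<1}\mathcal U_\sigma$.

Condition (2) bounds $e_b(p')/e_b(p)$ by the power mean of order $1-\sigma$ of the ratios $p'_j/p_j$, weighted by spending at $p$. This mean is the price index of Lloyd [1975], and it is exact for CES utilities of elasticity $\sigma$.

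Power means increase with their order, so $\mathcal U_\sigma$ contains all CES utilities of elasticity at least $\sigma$. Applying (2) nest by nest, it also contains nested CES utilities whose elasticities are all at least $\sigma$. Cobb–Douglas utilities, whose cost ratio is the geometric mean, lie in $\mathcal U_1$. So do linear utilities, for which $e_b(p')/e_b(p)\le p'_j/p_j$ whenever the buyer spends on Good $j$ at $p$.

### 2.2 Frustration and incentive ratios

**Definition 2.** The *frustration* of buyer $b$ with bundle $x_b$ is

$$
f_b=\max\left\{0,\;1-\frac{u_b(x_b)}{u_b(R_b)}\right\}
$$

if $u_b(R_b)>0$, and zero otherwise.

For one Good, this is the frustration of Sychrovský et al. [2025].

Given the public data, a *mechanism* maps reported utilities to an allocation. It is *efficient* if the allocation is always Pareto efficient for the reports. It is *$\varepsilon$-fair* if every frustration, computed from the reports, is at most $\varepsilon$.

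**Definition 3.** A mechanism has *incentive ratio* at most $\rho$ if $u_b(x'_b)\le\rho\,u_b(x_b)$ whenever $x$ results from truthful reports and $x'$ results when $b$ alone changes her report. We write $\rho^*(\sigma,\varepsilon)$ for the infimum of those $\rho$ that, for all public data, some efficient $\varepsilon$-fair mechanism on $\mathcal U_\sigma$ achieves.

A coalition can share out what it obtains, so its gain needs a common unit. We use the Money value of utility at the truthful outcome. Prices $p\ge0$ *support* an allocation $x$ if $e_b(p)>0$ for all $b$ and $\sum_b e_b(p)u_b(x_b)=p\cdot\mathbf 1$. By (1), a supported allocation maximizes $\sum_b e_b(p)u_b$, so it is efficient.

**Definition 4.** A mechanism has *coalition ratio* at most $\rho$ if every truthful outcome $x$ has supporting prices $p$ with the following property. Whenever a coalition $C$ changes its reports and divides the Goods it receives into bundles $y_b$,

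$$
\sum_{b\in C}e_b(p)\,u_b(y_b)\le\rho\sum_{b\in C}e_b(p)\,u_b(x_b).
$$

Taking $|C|=1$ shows that the coalition ratio bounds the incentive ratio.

## 3 Repeated Market with Allowances

Fix $\sigma,\varepsilon\in(0,1)$, and write

$$
\alpha=1-\sigma,\qquad \gamma=\alpha/\sigma,\qquad \omega_b=(1-\varepsilon)R_b .
$$

### 3.1 The Allowance Market

Let $p_j$ be the combined price of a unit of Good $j$ and the Right to it. The Right trades at $\sigma(1-\varepsilon)p_j$, and the rest is the price of the Good. Buyer $b$ receives the allowance $A_b=\alpha\,e_b(p)\,u_b(\omega_b)$.

Proceeds from selling Right are spent in the same Market, as in the variant in Appendix A of Sychrovský et al. [2025]. Buyer $b$ can therefore afford any bundle of combined price at most

$$
w_b(p)=m_b+\sigma\,p\cdot\omega_b+\alpha\,e_b(p)\,u_b(\omega_b). \tag{3}
$$

**Definition 5.** An *equilibrium* of the Allowance Market consists of prices $p\ge0$ and an allocation $x$ such that

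1. each $x_b$ maximizes $u_b$ subject to $p\cdot x_b\le w_b(p)$, and
2. every Good with a positive price is fully allocated.

As a mechanism, the Allowance Market returns any equilibrium allocation for the reported utilities.

The budget can be rewritten as

$$
w_b(p)=m_b+p\cdot\omega_b-\alpha\big(p\cdot\omega_b-e_b(p)u_b(\omega_b)\big).
$$

The bracket is what the buyer saves by exchanging $\omega_b$ for the cheapest equally good bundle. So the rule taxes gains from trade at rate $\alpha$. By (1), the bracket is non-negative. Hence

$$
m_b+\sigma\,p\cdot\omega_b\le w_b(p)\le m_b+p\cdot\omega_b,
\qquad w_b(p)\ge e_b(p)\,u_b(\omega_b). \tag{4}
$$

**Remark 1 (Who pays the allowances).** Let $A=\sum_bA_b$. Payments for Right cancel among the buyers, so in equilibrium the sellers receive $1+A$. Now divide all prices, incomes and allowances by $1+A$, which leaves the allocation unchanged. This amounts to a levy of the fraction $A/(1+A)$ on every income. The levy pays exactly for the allowances, and the sellers together receive 1, as in the free market.

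**Remark 2 (One Good).** With one Good, the equilibrium is $p=1/\varepsilon$ and $x_b=\varepsilon m_b+(1-\varepsilon)R_b$. At $\varepsilon=1/2$ this is the long-run allocation $(m_b+R_b)/2$ of Sychrovský et al. [2025].

### 3.2 Equilibrium prices are unique and the outcome is fair

**Theorem 1.** *Let all utilities lie in $\mathcal U_\sigma$. The Allowance Market has an equilibrium, and its prices and utilities are unique. The prices support the allocation and satisfy $p\cdot\mathbf 1\le1/\varepsilon$. Every buyer has frustration at most $\varepsilon$.*

The proof uses three lemmas. The first is standard.

**Lemma 1.** *An equilibrium exists. In every equilibrium, all wanted Goods have positive prices.*

*Proof.* The function $e_b$ is upper semicontinuous, being an infimum of linear functions. It is lower semicontinuous, being finite and concave on the polyhedron $\mathbb R_+^J$ [Rockafellar 1970, Theorem 10.2]. So $w_b$ is continuous and positive.

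Let each buyer choose an affordable bundle in $[0,2]^J$. Let an auctioneer choose $p\ge0$ with $p\cdot\mathbf 1\le2/\varepsilon$ to maximize $p\cdot z$, where $z=\sum_bx_b-\mathbf 1$. The feasible sets are non-empty, compact, convex and continuous in the others' choices. The payoffs are continuous and concave in the player's own choice. By Debreu [1952], there is a point at which all players act optimally.

Suppose some $z_j>0$. Then $p\cdot z>0$ and $p\cdot\mathbf 1=2/\varepsilon$. But (4) gives $p\cdot z\le1-\varepsilon\,p\cdot\mathbf 1<0$. So $z\le0$, and the auctioneer's optimality gives $p\cdot z=0$. The bound 2 is then slack, and by concavity each $x_b$ is optimal without it.

In any equilibrium, each buyer has a positive budget and hence positive utility. If a Good she wants were free, she would have no optimal bundle. ∎

For two price vectors $p,p'\ge0$, define vectors $g$, $\Phi$ and $\Delta$ by

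$$
g_j=p_j^{\sigma}(p'_j)^{\alpha},\qquad
\Phi=\frac{g-p}{\alpha},\qquad
\Delta=p'-p-\Phi=\frac{\sigma p+\alpha p'-g}{\alpha}.
$$

By the weighted AM–GM inequality, $\Delta_j\ge0$, with equality only if $p_j=p'_j$. The next lemma is the core of the paper and the reason for the weights in (3).

**Lemma 2.** *Let $u_b\in\mathcal U_\sigma$, and let $p,p'$ be positive on $J_b$. Let $x_b$ and $x'_b$ be optimal bundles at these prices for the budgets $w_b(p)$ and $w_b(p')$. Then*

$$
e_b(p)\,u_b(x'_b)\;\ge\;p'\cdot x'_b-\Phi\cdot x_b-\Delta\cdot\omega_b .
$$

*Proof.* We drop the index $b$ and set

$$
s=\frac{e(p')}{e(p)},\qquad E=e(p)u(\omega),\qquad G=p\cdot\omega-E,\qquad G'=\frac{p'\cdot\omega}{s}-E .
$$

By (1) at prices $p'$, we have $G'\ge0$. By (3),

$$
p\cdot x=m+E+\sigma G,\qquad p'\cdot x'=m+s(E+\sigma G').
$$

Condition (2) gives $g\cdot x\ge s^\alpha(m+E+\sigma G)$. The AM–GM inequality gives $g_j\le s^\alpha(\sigma p_j+\alpha p'_j/s)$, and therefore $g\cdot\omega\le s^\alpha(E+\sigma G+\alpha G')$. Subtracting,

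$$
g\cdot(x-\omega)\ge s^\alpha(m-\alpha G').
$$

We also have $p\cdot(x-\omega)=m-\alpha G$ and $e(p)u(x')=p'\cdot x'/s$. It follows that

$$
\begin{aligned}
\Phi\cdot(x-\omega)&\ge m\,\frac{s^\alpha-1}{\alpha}-s^\alpha G'+G,\\
e(p)u(x')-p\cdot\omega&=\frac ms+\sigma G'-G,\\
-p'\cdot(x'-\omega)&=-m+\alpha sG'.
\end{aligned}
$$

Adding the three lines gives

$$
e(p)u(x')-p'\cdot x'+\Phi\cdot x+\Delta\cdot\omega
\;\ge\;m\left(\frac{s^\alpha-1}{\alpha}+\frac1s-1\right)+G'\big(\sigma+\alpha s-s^\alpha\big).
$$

The first bracket is non-negative because $(s^\alpha-1)/\alpha\ge\ln s\ge1-1/s$. The second is non-negative by AM–GM. ∎

We now sum this inequality over the buyers who do not deviate. Definition 5 and Lemma 1 apply to any positive amounts of Money, since scaling all Money only scales the prices.

**Lemma 3.** *Let $(p,x)$ be an equilibrium for the true data. Let $(p',x')$ be an equilibrium after the members of $C\subseteq B$ change their reported utilities and their Money. Set*

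$$
V=p\cdot\mathbf 1-\sum_{b\notin C}e_b(p)\,u_b(x'_b).
$$

*Then*

$$
p\cdot x'_C\;\le\;V\;\le\;p'\cdot x'_C-\Phi\cdot x_C-\Delta\cdot(\varepsilon\mathbf 1+\omega_C).
$$

*Proof.* The first inequality follows from (1) and $\sum_bx'_b\le\mathbf 1$.

For the second, market clearing gives $p'\cdot\sum_bx'_b=p'\cdot\mathbf 1$. It also gives $\Phi\cdot\sum_bx_b=\Phi\cdot\mathbf 1$, because $\Phi_j=0$ whenever $p_j=0$. By Lemma 1, we may apply Lemma 2 to every $b\notin C$. Summing,

$$
\sum_{b\notin C}e_b(p)u_b(x'_b)\ge p'\cdot(\mathbf 1-x'_C)-\Phi\cdot(\mathbf 1-x_C)-\Delta\cdot\big((1-\varepsilon)\mathbf 1-\omega_C\big).
$$

Substituting $(p'-\Phi)\cdot\mathbf 1=(p+\Delta)\cdot\mathbf 1$ gives the claim. ∎

*Proof of Theorem 1.* Existence is Lemma 1. For two equilibria, Lemma 3 with $C=\emptyset$ gives $0\le-\varepsilon\,\Delta\cdot\mathbf 1$. Hence $\Delta=0$ and $p=p'$. The utilities $w_b(p)/e_b(p)$ are therefore unique as well.

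All budgets are spent, so

$$
\sum_be_b(p)u_b(x_b)=\sum_bw_b(p)=p\cdot\mathbf 1 .
$$

Thus $p$ supports $x$. By (4), $p\cdot\mathbf 1\le1+(1-\varepsilon)\,p\cdot\mathbf 1$, which is the price bound. Also by (4), $u_b(x_b)\ge u_b(\omega_b)=(1-\varepsilon)u_b(R_b)$. ∎

### 3.3 Upper-bounding the gain from manipulation

The *Repeated Market* consists of $\mathcal T$ Markets with the same supply, entitlements, incomes and true utilities. In round $\tau$, buyer $b$ reports a utility in $\mathcal U_\sigma$ and commits an amount $m_b^\tau>0$ from her accumulated income. The Allowance Market is run on these reports and amounts.

Between rounds, buyers may store Goods and pass Goods or uncommitted income to one another. Their choices may depend on the whole history. A buyer's payoff is the sum of the utilities of the bundles she consumes.

The *Truthful* strategy reports $u_b$, commits $m_b$ and consumes each bundle at once. By Theorem 1, it secures frustration at most $\varepsilon$ in every round, whatever the others do.

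For $\kappa\in(0,1)$, define

$$
\rho(\sigma,\kappa)=\frac{\kappa^{-\gamma}-\kappa}{(1-\sigma)(1-\kappa)} .
$$

**Theorem 2.** *Let all utilities lie in $\mathcal U_\sigma$, let $(p,x)$ be a truthful equilibrium, and put $\rho=\rho(\sigma,\varepsilon)$. Suppose the buyers outside a coalition $C$ play Truthful, while $C$ follows any joint strategy. Let $y_b^\tau$ be the bundle that $b$ consumes in round $\tau$. Then*

$$
\sum_{\tau=1}^{\mathcal T}\sum_{b\in C}e_b(p)\,u_b(y_b^\tau)\le\rho\,\mathcal T\sum_{b\in C}e_b(p)\,u_b(x_b), \tag{5}
$$

$$
\sum_{\tau=1}^{\mathcal T}\sum_{b\notin C}e_b(p)\big(u_b(x_b)-u_b(y_b^\tau)\big)\le(\rho-1)\,\mathcal T\;p\cdot x_C. \tag{6}
$$

*In particular, the Allowance Market has incentive ratio and coalition ratio at most $\rho(\sigma,\varepsilon)$. If $R_C\le\varepsilon\mathbf 1$, both inequalities also hold with $\rho=\rho(\sigma,1/2)$.*

For example, $\rho(1/2,\varepsilon)=2+2/\varepsilon$. Inequality (6) says that the net harm a coalition can do is at most proportional to its own truthful spending.

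*Proof.* Let $\kappa=\varepsilon$, or let $\kappa=1/2$ for the last assertion. In either case

$$
\varepsilon\mathbf 1+\omega_C\ge\frac{\omega_C}{1-\kappa}.
$$

Fix a round $\tau$ with equilibrium $(p',x')$, and let $V^\tau$ be the quantity $V$ of Lemma 3. The upper bound in (4) holds for every report, so $p'\cdot x'_C\le m_C^\tau+p'\cdot\omega_C$. Moreover, $-\Phi\le p/\alpha$ and $\Delta\ge0$. Lemma 3 therefore gives

$$
V^\tau\le m_C^\tau+\frac{p\cdot x_C}{\alpha}+\frac{\big((1-\kappa)p'-\Delta\big)\cdot\omega_C}{1-\kappa}.
$$

The manipulated prices can now be eliminated. Since $\gamma\sigma=\alpha$, AM–GM gives

$$
g_j=(\kappa^{-\gamma}p_j)^\sigma(\kappa p'_j)^\alpha\le\sigma\kappa^{-\gamma}p_j+\alpha\kappa p'_j .
$$

Hence

$$
(1-\kappa)p'_j-\Delta_j=\frac{g_j-\sigma p_j-\alpha\kappa p'_j}{\alpha}\le\frac{\sigma(\kappa^{-\gamma}-1)}{\alpha}\,p_j .
$$

Put $K=\dfrac{\kappa^{-\gamma}-1}{\alpha(1-\kappa)}$. Then $K\ge1$, because $\kappa^{-\gamma}-1\ge\gamma\ln(1/\kappa)\ge\alpha(1-\kappa)$. Also, $1/\alpha+K=\rho(\sigma,\kappa)$. By (4), $\sigma\,p\cdot\omega_C\le p\cdot x_C-m_C$. Together these give

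$$
V^\tau\le m_C^\tau+\frac{p\cdot x_C}{\alpha}+K\sigma\,p\cdot\omega_C
\le(m_C^\tau-m_C)+\rho(\sigma,\kappa)\,p\cdot x_C .
$$

The coalition commits at most $\mathcal Tm_C$ in total, so

$$
\sum_\tau V^\tau\le\rho(\sigma,\kappa)\,\mathcal T\,p\cdot x_C .
$$

It consumes no more of any Good than it buys. By (1) and Lemma 3, the left side of (5) is thus at most $\sum_\tau V^\tau$. Since $p\cdot x_C=\sum_{b\in C}e_b(p)u_b(x_b)$, this proves (5). The left side of (6) equals $\sum_\tau(V^\tau-p\cdot x_C)$, which proves (6). ∎

For utilities in $\mathcal U_1$, every $\sigma<1$ is allowed. Taking $\gamma=1/\ln(1/\varepsilon)$ gives $\varepsilon^{-\gamma}=\mathrm e$ and $1/\alpha=1+\ln(1/\varepsilon)$.

**Corollary 1.** *On $\mathcal U_1$, which includes linear and Cobb–Douglas utilities, the Allowance Market with $\alpha=1/(1+\ln(1/\varepsilon))$ is efficient and $\varepsilon$-fair. Its coalition ratio is at most*

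$$
\frac{\mathrm e-\varepsilon}{1-\varepsilon}\left(1+\ln\frac1\varepsilon\right).
$$

**Remark 3 (Time-dependent data).** Suppose that supply, entitlements, incomes and utilities change exogenously between rounds, and that nothing is carried over. Applying Theorem 2 to each round shows that a single buyer still gains at most the factor $\rho(\sigma,\varepsilon)$ in total.

**Remark 4 (Claims).** Suppose a buyer values consumption only up to a Claim $D_b$, so that her utility per round is $\min\{D_b,u_b\}$. Her frustration in terms of this utility is still at most $\varepsilon$. A unilateral deviation earns her at most $\mathcal T\min\{D_b,\rho\,u_b(x_b)\}$, so her gain is still at most the factor $\rho$. The truthful outcome remains efficient provided that nobody reaches her Claim.

### 3.4 Finding the prices

Lemma 2 also shows that excess demand points toward the equilibrium. Remove the Goods that nobody wants, whose prices are zero. Let $\underline p\in(0,1/2]$ be a known lower bound on the remaining equilibrium prices, and let $P=[\underline p,1/\varepsilon]^J$.

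A *demand query* at $p'\in P$ returns $z(p')=\sum_bx'_b-\mathbf 1$, where each $x'_b$ is optimal for the budget $w_b(p')$. By (4), its Euclidean norm is at most $Z=3|J|/(\varepsilon\underline p)$. Put $\mu=\sigma\varepsilon^2/4$.

**Proposition 1.** *Let all utilities lie in $\mathcal U_\sigma$, and let $p$ be the equilibrium prices.*

1. *From any $p^1\in P$, the process $p^{k+1}=\mathrm{Proj}_P\big(p^k+z(p^k)/(\mu k)\big)$ satisfies $\|p^{k+1}-p\|\le Z/(\mu\sqrt k)$.*
2. *For $\delta\in(0,1)$, a point within distance $\delta$ of $p$ can be found with $O\big(|J|^2\log\frac{|J|}{\sigma\varepsilon\delta\underline p}\big)$ demand queries.*

*Proof.* Sum Lemma 2 over all buyers and use (1). For every $p'\in P$, this gives

$$
z(p')\cdot(p-p')\ge(p'-p-\Phi)\cdot\mathbf 1-(1-\varepsilon)\,\Delta\cdot\mathbf 1=\varepsilon\,\Delta\cdot\mathbf 1 .
$$

We use the known refinement of AM–GM

$$
\sigma a+\alpha c-a^\sigma c^\alpha\ge\min\{\sigma,\alpha\}(\sqrt a-\sqrt c)^2 .
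$$

For $\alpha\le\sigma$ it follows by applying AM–GM to $(\sigma-\alpha)a+2\alpha\sqrt{ac}$, and the other case is symmetric. All prices are at most $1/\varepsilon$, so $\Delta_j\ge\sigma\varepsilon(p_j-p'_j)^2/4$. Thus

$$
z(p')\cdot(p-p')\ge\mu\|p-p'\|^2 . \tag{7}
$$

For the first part, we track the distance to equilibrium, as in Arrow, Block and Hurwicz [1959]. Let $d_k=\|p^k-p\|^2$. By (7),

$$
d_{k+1}\le(1-2/k)\,d_k+Z^2/(\mu k)^2 .
$$

Induction gives $d_{k+1}\le Z^2/(\mu^2k)$.

For the second part, we use an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [2010]. Run the ellipsoid method from the ball circumscribed about $P$. Cut a center outside $P$ by a violated constraint of $P$. At a center $p^k\in P$, query $z^k=z(p^k)$ and keep the half-space $z^k\cdot(y-p^k)\ge0$. If $z^k=0$, then $p^k=p$ by (7), and we stop.

Let $h=\mu\delta^2/(Z\sqrt{|J|})$. After the stated number of steps, the ellipsoid has volume below $h^{|J|}$. Then no $y\in P$ satisfies $z^k\cdot(y-p^k)>\mu\delta^2$ for all queries $k$. Otherwise, the points of $P$ within $h$ of $y$ in every coordinate would survive all cuts, and they have volume at least $h^{|J|}$.

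Linear programming duality now yields convex weights $\xi_k$ such that

$$
\sum_k\xi_k\,z^k\cdot(y-p^k)\le\mu\delta^2\qquad\text{for all }y\in P .
$$

Take $y=p$. By (7) and convexity, $\|p-\sum_k\xi_kp^k\|\le\delta$. ∎

## 4 Lower Bounds

The first two results of this section apply to every efficient $\varepsilon$-fair mechanism, whether or not it is a market.

### 4.1 The exponent is optimal for single buyers

As in the argument of Hurwicz [1972], the manipulator reports a linear utility and so acts as a monopolist. We give all buyers the same true utility, which prevents the mechanism from punishing her by choosing whom else to serve.

**Theorem 3.** *For all $\sigma,\varepsilon\in(0,1)$, we have $\rho^*(\sigma,\varepsilon)\ge\sigma(1-\sigma)^\gamma\varepsilon^{-\gamma}$.*

*Proof.* If $\varepsilon\ge\alpha$, the bound is below 1 and there is nothing to prove. So assume $\eta:=\varepsilon/\alpha<1$.

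Take $n\ge2$ buyers and $n$ Goods, with arbitrary incomes. Buyer $b$ is entitled to all of Good $b$. Everyone has the CES utility of elasticity $\sigma$,

$$
u(x)=\Big(\frac1n\sum_jx_j^{-\gamma}\Big)^{-1/\gamma},
$$

which is zero if some $x_j=0$. It is superadditive and $u(\mathbf 1)=1$. So in the truthful outcome of any mechanism, some buyer has utility at most $1/n$. Say it is buyer 1.

Let her report

$$
v(x)=Tx_1+\sum_{j\ge2}x_j,\qquad T=\eta^{-1/\sigma}.
$$

Let $a$ be the bundle she then receives from an efficient $\varepsilon$-fair mechanism, and put $y=\mathbf 1-a$.

The utilities of the other buyers sum to at most $u(y)$. Any $y'\in[0,1]^n$ with $u(y')\ge u(y)$ can be split proportionally so that none of them loses. By efficiency, $y$ minimizes $v$ among all such $y'$.

If $u(y)=0$, then $y=0$. Buyer 1 receives everything and has true utility 1.

Suppose $u(y)>0$. Since $\sum_jy_j^{-\gamma}$ is strictly convex, the minimizer is unique: the midpoint of two minimizers could be scaled down. By symmetry, $y_2=\dots=y_n$.

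The marginal rate of substitution of $u$ between Goods 1 and 2 is $(y_2/y_1)^{1/\sigma}$. If $y_1<\eta y_2$, this rate exceeds $T$ and $y_1<1$. Raising $y_1$ and lowering $y_2$ along the level set of $u$ would then reduce $v$. Hence $y_1\ge\eta y_2$. The reverse move shows that $y_1=\eta y_2$ whenever $y_2<1$.

Fairness requires $v(a)\ge(1-\varepsilon)T$. Therefore

$$
(n-1)a_2\ge T(y_1-\varepsilon)\ge T\big(\eta(1-a_2)-\varepsilon\big).
$$

Using $T\eta=\eta^{-\gamma}$ and $\eta-\varepsilon=\sigma\eta$, we obtain

$$
a_2\ge\frac{\sigma\eta^{-\gamma}}{n-1+\eta^{-\gamma}}>0 .
$$

In particular $y_2<1$, so $y_1=\eta y_2$ and $a_1\ge a_2$. Her true utility is thus at least $a_2$.

In both cases, the incentive ratio is at least $n\sigma\eta^{-\gamma}/(n-1+\eta^{-\gamma})$. As $n\to\infty$, this tends to $\sigma\eta^{-\gamma}=\sigma\alpha^\gamma\varepsilon^{-\gamma}$. ∎

Theorems 1–3 give our main conclusion.

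**Corollary 2.** *For every fixed $\sigma\in(0,1)$ and all $\varepsilon\in(0,1/2]$,*

$$
\rho^*(\sigma,\varepsilon)=\Theta\big(\varepsilon^{1-1/\sigma}\big),
$$

*with constants depending only on $\sigma$. The Allowance Market attains this order.*

### 4.2 The logarithm is optimal for coalitions

With linear utilities, leverage comes from chains of buyers, each of whom can release her Good only if the previous one does.

**Theorem 4.** *For every $\varepsilon\in(0,1/2]$, there are public data for which every efficient $\varepsilon$-fair mechanism on linear utilities has coalition ratio at least $(\log_2(1/\varepsilon)-3)/8$. A coalition of two buyers suffices.*

*Proof.* Let $\ell=\lfloor\log_2(1/\varepsilon)\rfloor$. The Goods are $0,\dots,\ell$, with indices taken modulo $\ell+1$. There are $\ell+1$ *insiders*. Insider $k$ is entitled to all of Good $k$ and has utility $x_k+2x_{k-1}$. There are also $\ell+1$ *outsiders*, who have no entitlement and utility $\sum_kx_k$. Incomes are arbitrary.

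Let $p$ be any prices supporting the truthful outcome. Relabel cyclically so that Good 0 is the cheapest. An outsider's unit cost is then $p_0$, so $p_0>0$. Insider 0 has unit cost at most $p_0$ and utility at most 3. Some outsider has utility at most 1. Let $C$ consist of these two buyers. Its truthful value $\sum_{b\in C}e_b(p)u_b(x_b)$ is at most $4p_0$.

Put $\bar a_k=(1+\varepsilon)/2$ for $k<\ell$, and $\bar a_\ell=1$. Then

$$
\sum_k2^{-k}\bar a_k=(1+\varepsilon)(1-2^{-\ell})+2^{-\ell}<1+\varepsilon .
$$

So we can fix $h\in(1,2)$ such that $v(x)=\sum_{k=0}^\ell h^{-k}x_k$ satisfies $v(\bar a)\le1+\varepsilon$. Let insider 0 report $v$, and let $a$ be the bundle she receives.

We claim that $a\le\bar a$. Suppose $k<\ell$ and $a_k>0$. If insider $k+1$ held any of Good $k+1$, insider 0 could give her a small amount $t$ of Good $k$ in exchange for $ht$ of Good $k+1$. This would leave $v$ unchanged and benefit insider $k+1$, contrary to efficiency. So insider $k+1$ holds none of her own Good. By fairness, she holds at least $(1-\varepsilon)/2$ of Good $k$, which proves the claim.

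Fairness for insider 0 gives $v(a)\ge1-\varepsilon$. Hence

$$
\sum_k(\bar a_k-a_k)\le2^\ell\,v(\bar a-a)\le2^\ell\cdot2\varepsilon\le2 .
$$

It follows that $\sum_ka_k\ge\ell/2-1$. When she hands $a$ to the outsider, the coalition's value is at least $p_0(\ell/2-1)$. The ratio is therefore at least $(\ell-2)/8\ge(\log_2(1/\varepsilon)-3)/8$. ∎

### 4.3 Raising the price of Right is not enough

The direct way to reach frustration $\varepsilon$ is to pay no allowance and let the Right carry the fraction $1-\varepsilon$ of the combined price. Budgets are then $m_b+(1-\varepsilon)\,p\cdot R_b$. We call this the *plain* Market. At $\varepsilon=1/2$, Right and Good have equal prices, as under the Greedy strategies of Sychrovský et al. [2025].

**Proposition 2.** *On linear utilities, the worst-case incentive ratio of the plain Market is at least $1/\varepsilon$.*

*Proof.* Write $\theta=1-\varepsilon$. We first check that prices are unique when every Good is wanted. Suppose two equilibria have $t=\max_jp'_j/p_j>1$, attained on the set $H$. A buyer who buys in $H$ at $p'$ buys only in $H$ at $p$. Since her Money is positive and fixed, her budget grows by a factor less than $t$. So spending on $H$ grows by a factor less than $t$, a contradiction.

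Take Goods $1,\dots,\ell+1$. Buyer $k\in\{1,\dots,\ell\}$ has Money $\delta$, is entitled to Good $k$, and wants only Good $k+1$. Buyer $\ell$ is also entitled to Good $\ell+1$. Buyer 0 has no entitlement, Money $m_0=1-\ell\delta$, and utility $\sum_{k\le\ell}\theta^{k-1}x_k$. In both equilibria below, $p_{\ell+1}=(\delta+\theta p_\ell)/\varepsilon$.

The truthful prices are $p_1=m_0$ and $p_{k+1}=\delta+\theta p_k$ for $k<\ell$. Buyer 0 buys only Good 1 and has utility 1.

Now let her report $\sum_{k\le\ell}N^kx_k$, with $N>1$. For small $\delta$, the equilibrium has $p_k=cN^k$ for $k\le\ell$. Buyer $k<\ell$ buys the amount $\theta/N+\delta/(cN^{k+1})$ of Good $k+1$, and buyer 0 buys the rest of Goods $1,\dots,\ell$. Her budget determines $c$ through

$$
c\Big(\sum_{k\le\ell}N^k-\theta\sum_{k<\ell}N^k\Big)=1-\delta .
$$

Let $\delta\to0$, then $N\to\infty$, and then $\ell\to\infty$. Her true utility tends to $\sum_{k\ge1}\theta^{k-1}=1/\varepsilon$. ∎

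## 5 Conclusion

We determined how much manipulability an efficient mechanism must accept in order to honor public entitlements. For concave homogeneous utilities with elasticity of substitution at least a fixed $\sigma\in(0,1)$, frustration $\varepsilon\le1/2$ costs an incentive ratio of order $\varepsilon^{1-1/\sigma}$. A market with buying rights and allowances attains this order, so no efficient mechanism improves on it in the worst case by more than a factor depending on $\sigma$. For linear utilities, the allowance reduces the ratio from at least $1/\varepsilon$ to $O(\log(1/\varepsilon))$, which is the optimal order for coalitions.

**Future work.** Three questions remain. First, our logarithmic lower bound uses two buyers. We do not know whether some efficient $\varepsilon$-fair mechanism on linear utilities bounds the gain of a single buyer independently of $\varepsilon$. Second, the allowance depends on the reported utility, so even a buyer with no influence on prices can gain a factor of up to $1/\sigma$ by overstating the value of her entitlement. It would be useful to know whether this can be avoided without losing the optimal worst case. Third, we take entitlements as verified, sellers as non-strategic, and proceeds from Right as available at once. Lemma 2 uses the last assumption, and extending it to delayed payments appears to need a new argument.

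## References

- K. J. Arrow, H. D. Block and L. Hurwicz. 1959. On the stability of the competitive equilibrium, II. *Econometrica* 27(1).
- N. Chen, X. Deng, B. Tang, H. Zhang and J. Zhang. 2022. Incentive ratio: A game theoretical analysis of market equilibria. *Information and Computation* 285.
- N. Chen, X. Deng and J. Zhang. 2011. How profitable are strategic behaviors in a market? In *ESA*.
- X. Chen, D. Paparas and M. Yannakakis. 2017. The complexity of non-monotone markets. *Journal of the ACM* 64(3).
- B. Codenotti, B. McCune, S. Penumatcha and K. Varadarajan. 2005. Market equilibrium for CES exchange economies: Existence, multiplicity, and computation. In *FSTTCS*.
- G. Debreu. 1952. A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38(10).
- F. Echenique, A. Miralles and J. Zhang. 2021. Constrained pseudo-market equilibrium. *American Economic Review* 111(11).
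- H. Huang, B. Tao, M. Yang and S. Zhou. 2025. Incentive analysis of collusion in fair division. arXiv:2510.01689.
- L. Hurwicz. 1972. On informationally decentralized systems. In *Decision and Organization*. North-Holland.
- P. J. Lloyd. 1975. Substitution effects and biases in nontrue price indices. *American Economic Review* 65(3).
- A. Nemirovski, S. Onn and U. G. Rothblum. 2010. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35(1).
- I. Polak. 2016. The incentive ratio in exchange economies. arXiv:1609.02423.
- D. J. Roberts and A. Postlewaite. 1976. The incentives for price-taking behavior in large exchange economies. *Econometrica* 44(1).
- R. T. Rockafellar. 1970. *Convex Analysis*. Princeton University Press.
- S. Serizawa. 2002. Inefficiency of strategy-proof rules for pure exchange economies. *Journal of Economic Theory* 106(2).
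- D. Sychrovský, J. Černý and M. Loebl. 2025. Distribution through repeated market with buying rights. arXiv:2505.17271.
- V. V. Vazirani. 2012. The notion of a rational convex program, and an algorithm for the Arrow–Debreu Nash bargaining game. *Journal of the ACM* 59(2).
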